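# Eigenvalues in Sum-Products of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of a normalized sum of $m$ independent products of $N$ random $n\times n$ matrices, as $m,n,N\to\infty$ with $N\le n^{3/2}$. The entries are i.i.d., real and sub-Gaussian, with finite Fisher information. Huang and Hanin related the Gaussian case to a random energy model. We show that its partition function equals the squared spectral radius up to a random factor of order one. This factor tends to one down to and including the critical temperature. At any fixed positive temperature below it, the rescaled extreme eigenvalues converge to the reciprocal zeros of a random determinant with Poisson–Dirichlet weights. When $N/n\to\infty$, the $k$-th largest eigenvalue, for diverging $k$ below a fixed fraction of $n$, has its own transition at $N/n=\log(m/k)$. We also give a necessary and sufficient condition for the circular law, and find free stable laws beyond this threshold.

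## 1 Introduction

We consider the eigenvalues of
$$X=\frac1{\sqrt m}\sum_{i\le m}X_i,\qquad X_i=X_{iN}\cdots X_{i1},$$
where the $X_{ij}$ are independent $n\times n$ matrices whose entries are i.i.d. copies of $\xi/\sqrt n$. Two assumptions are in force throughout.

* **(A1)** $\xi$ is real and sub-Gaussian, with mean zero and variance one. It has an absolutely continuous density $\varrho$ with $\mathcal I=\int(\varrho')^2/\varrho<\infty$.
* **(A2)** $N,n,m\to\infty$ and $N\le n^{3/2}$.

Put $\gamma=N/n$. Order the eigenvalues of $X$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and write $\rho(X)=|\lambda_1|$.

Huang and Hanin [16] introduced this triple scaling for Gaussian $\xi$. They found that, for a fixed unit vector $\theta$, $\log\|X\theta\|$ is approximated by the free energy of a random energy model (REM) with $m$ configurations at inverse temperature
$$\beta=\sqrt{2(N-1)/(n\log m)} .$$
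This model freezes at $\beta=\sqrt2$. They transferred the approximation to the top singular value $s_1(X)$, at the cost of an error of order $\log n$. Two questions remain. Which spectral quantity does the REM describe exactly, and what does freezing do to the rest of the spectrum?

Our main observation is that the REM describes the eigenvalues. Remove the two outer factors from each product, and define the partition function
$$\mathcal Z=\frac1m\sum_{i\le m}W_i,\qquad W_i=\frac1n\|P_i\|_F^2,\qquad P_i=X_{i,N-1}\cdots X_{i2}.$$
The spectral radius is governed by $\mathcal Z$, and the $k$-th eigenvalue by a REM with only $m/k$ configurations. Accordingly, with $\Phi$ the standard normal c.d.f., set
$$\Phi_k=\Phi\Big(\frac{\log(m/k)-\gamma}{\sqrt{2\gamma}}\Big),\qquad \alpha_k=\sqrt{\frac{\log(m/k)}{\gamma}}\quad(k<m).$$

For a probability vector $\bar p=(\bar p_j)_{j\ge1}$ and i.i.d. standard real Gaussians $g_{ij}$, define
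$$D_{\bar p}(z)=\lim_{K\to\infty}\det\big(I_K-z\,(g_{ij}\sqrt{\bar p_j})_{i,j\le K}\big).$$
The limit exists almost surely and is entire (Section 5). The Poisson–Dirichlet law $\mathrm{PD}(\alpha)$ is the law of the ranked points of a Poisson process of intensity $x^{-\alpha-1}dx$ on $(0,\infty)$, divided by their sum.

**Theorem 1** (Spectral radius and extreme eigenvalues). *Assume (A1)–(A2), and let $\theta$ be any deterministic unit vector.*

*(i) Both $\log\rho(X)$ and $\log\|X\theta\|$ equal $\frac12\log\mathcal Z+O_{\mathbb P}(1)$. Moreover,*
$$\rho(X)^2=\Phi_1+o_{\mathbb P}(1).$$

*(ii) If $\limsup\beta\le\sqrt2$, then $\rho(X)/\sqrt{\mathcal Z}\to1$ and $\|X\theta\|/\sqrt{\mathcal Z}\to1$ in probability.*

*(iii) If $\beta\to\sqrt2/\alpha$ with $\alpha\in(0,1)$, then*
$$\det\big(I-zX/\sqrt{\mathcal Z}\big)\to D_{\bar p}(z)$$
*in law, locally uniformly on $\mathbb C$, where $\bar p\sim\mathrm{PD}(\alpha)$ is independent of $(g_{ij})$. The limit has infinitely many zeros almost surely. The ratio $\rho(X)/\sqrt{\mathcal Z}$ converges in law to the largest modulus of a reciprocal zero, a variable with unbounded support. Also,*
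$$\log\rho(X)=-\tfrac12\big(\sqrt\gamma-\sqrt{\log m}\big)^2-\frac{\log\gamma}{4\alpha_1}+O_{\mathbb P}(1).$$

To describe the other eigenvalues, define, for $\alpha_k\in(0,1)$,
$$r_k^2=e^{-(1-\alpha_k)^2\gamma}\left(\frac{\pi}{2^{\alpha_k+1}\,\Gamma(\alpha_k+\frac12)\sin(\pi\alpha_k)\sqrt\gamma}\right)^{1/\alpha_k}.$$

**Theorem 2** (The $k$-th eigenvalue). *Assume (A1)–(A2). Let $\gamma\to\infty$, $k\to\infty$ and $\limsup k/n<1$.*

*(i) We have $|\lambda_k|^2=(1-k/n)\,\Phi_k+o_{\mathbb P}(1)$.*

*(ii) If $\alpha_k\to\alpha\in(0,1)$, then $|\lambda_k|^2=(1+o_{\mathbb P}(1))(1-k/n)\,r_k^2$.*

**Theorem 3** (Global law). *Assume (A1)–(A2). Convergence below is weak convergence in probability of the empirical eigenvalue distribution.*

*(i) The distribution for $X$ converges to the uniform law on the unit disc if and only if*
$$\frac{\log(m/N)-\gamma}{\sqrt{1+\gamma}}\to+\infty. \tag{1}$$

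*(ii) If $\gamma\to\infty$ and $\Phi_n\to c>0$, it converges to the uniform law on the disc of radius $\sqrt c$. If $\gamma\to\infty$ and $\Phi_n\to0$, it converges to $\delta_0$.*

*(iii) If $\gamma\to\infty$ and $\alpha_n\to\alpha\in(0,1)$, the distribution for $X/r_n$ converges to the rotation-invariant law that gives mass $t$ to*
$$\{z:|z|^2>(1-t)\,t^{1-1/\alpha}\},\qquad 0<t<1.$$

**Remark 1** (On the assumptions). At temperatures of order one, the hypothesis $\log m=o(N^{1/3})$ of [16] already forces $N=o(n^{3/2})$. The Fisher information is used only for anti-concentration (Lemma 7). We do not treat discrete entries or $N>n^{3/2}$, and we do not identify rescaled limits when $\alpha_k\to0$.

For $\gamma\to\infty$ the theorems give three phases. Here each inequality is required to hold with a margin much larger than $\sqrt\gamma$.

**Circular phase, $\gamma<\log(m/n)$.** The eigenvalues fill the unit disc uniformly, and $\rho(X)\to1$.

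**Partially frozen phase, $\log(m/n)<\gamma<\log m$.** All but $o(n)$ eigenvalues collapse to the origin, yet $\rho(X)\to1$ still. The transition from $|\lambda_k|\approx1$ to $|\lambda_k|\approx0$ occurs at $\log k=\log m-\gamma+O(\sqrt\gamma)$. Neither this phase nor its boundary with the circular phase is visible in $\|X\theta\|$.

**Frozen phase, $\gamma>\log m$.** Now $\rho(X)\to0$, and on the boundary $\gamma=\log m$ it tends to $1/\sqrt2$. Under the hypothesis of Theorem 1(iii), $s_1(X)$ exceeds $\sqrt{\mathcal Z}$ by a factor of order at least $\sqrt n$ (Section 6.1). So the logarithmic error in [16] cannot be removed for singular values.

For example, if $m=n^a$ and $N=bn\log n$ with $a>1$ and $b>0$, the phase boundaries are $b=a-1$ and $b=a$.

**Related works.**

* For fixed $m$ and $N$, eigenvalue distributions are known for single matrices [22], products [21], and sums of products [2, 19]. The laws in Theorem 3(iii) are the planar laws associated with symmetric free stable laws of index $2\alpha$. Kösters and Tikhomirov [19] obtained them for integer $1/\alpha$, from products containing inverse matrices. The case $\alpha=1/2$ is the spherical law.
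* For $m=1$ and growing $N$, spectral radii of complex Gaussian products are studied in [17, 20], using their exact eigenvalue density. Singular values of real products are treated in [15, 13], and Hanin and Nica [14] proved that $\|X_1\theta\|$ is asymptotically log-normal for general entries. We know of no earlier result on eigenvalues in the triple scaling, even for Gaussian entries.
* We reduce $X$ to an i.i.d. matrix times an independent matrix $B$. The resulting eigenvalue count is the one predicted by the Haagerup–Larsen formula [10] behind the single ring theorem [9]. Xi, Yang and Yin [23] proved a local law for such products when the dimensions are comparable and the singular values of $B$ are bounded above and below. Propositions 4 and 5 need no assumption on $B$, which is essential here. Our upper bound on $\rho$ follows the method of Bordenave, Chafaï and García-Zelada [3]. Hachem and Louvaris [11] extended that method to variance profiles, which covers the Gaussian case of this bound.
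* The critical factor $1/2$ and the Poisson limit for the weights of a REM are classical [7, 4, 1].

**Proof techniques.** The main step shows that $\log|\det(I-zGB)|^2$ is close to the logarithm of the determinant's second moment, with an error that depends only on an effective rank of $B$. The lower bound comes from a Hamilton–Jacobi inequality for a regularized determinant. Related equations appear in [6, 8], and second moments of determinants are used for variance profiles in [12]. We remove the regularization with a least singular value bound that does not involve the dimension. The second ingredient is a Mellin transform estimate for $W_i$, which gives a local limit theorem for non-Gaussian entries and shows that the relevant $P_i$ are nearly of rank one.

**Organization.** Section 2 states the results for a general $B$ and reduces the problem to the singular values of the $P_i$. Section 3 analyzes these. Sections 4 and 5 prove the results for general $B$, and Section 6 proves Theorems 1–3. Constants $c,C$ may depend on the law of $\xi$.

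## 2 Reduction to the random energy model

Define
$$G=\sqrt n\,(X_{1N},\dots,X_{mN}),\qquad A=\frac{\operatorname{diag}(P_1,\dots,P_m)}{\sqrt{mn}},\qquad H=(X_{11}^\top,\dots,X_{m1}^\top)^\top .$$
These matrices are independent, and
$$X=GB,\qquad B=AH,\qquad \|A\|_F^2=\mathcal Z.$$
For any matrix $B$, we use the smoothed singular value count
$$d_B(v)=\sum_jf\big(v\,s_j(B)^2\big),\qquad f(x)=\frac x{1+x}.$$

### 2.1 The last factor

In this subsection, $G$ is an $n\times M$ matrix of i.i.d. copies of $\xi$, where $M\ge n$, and $B$ is an arbitrary deterministic real $M\times n$ matrix. Put $p_j=s_j(B)^2$ and $\chi(z)=\det(I-zGB)$. Let $\mathcal N(s)$ be the number of eigenvalues of $GB$ with $|\lambda|^2>s$. We write $\oint$ for the average over $|z|=1$.

**Proposition 4.** *Suppose that $\sum_{j>K}p_j\le1-\sigma$ for an integer $K\ge1$ and some $\sigma\in(0,1]$. Then*
$$\mathbb E\oint\big|\log|\chi(z)|^2-\Lambda\big|\le CK^{9/10}\sigma^{-2},\qquad \Lambda=\max_{u\ge0}\Big\{\sum_j\log(1+up_j)-u\Big\}.$$

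**Proposition 5.** *Let $v>0$, $x\ge1$ and $\epsilon\in(0,1)$.*

*(i) If $d_B(v)\le x$, then $\mathbb P\big(\mathcal N(e^{\epsilon}x/v)>(1+\epsilon)x\big)\le C_\epsilon x^{-1/10}$.*

*(ii) If $d_B(v)\ge x$, then $\mathbb P\big(\mathcal N(e^{-\epsilon}x/v)<(1-\epsilon)x\big)\le C_\epsilon x^{-1/10}$.*

**Proposition 6.** *Consider a sequence of matrices $B$ with $\|B\|_F=1$ whose largest row norm tends to zero.*

*(i) The sequence $\log\rho(GB)$ is tight.*

*(ii) If $p_1\to0$, then $\rho(GB)\to1$ in probability.*

*(iii) If $p\to\bar p$ in $\ell^1$, then $\chi\to D_{\bar p}$ in law, locally uniformly on $\mathbb C$. Almost surely $D_{\bar p}$ has a zero, and it has infinitely many if all $\bar p_j>0$.*

The following elementary fact supplies all the anti-concentration we need.

**Lemma 7.** *Let $x$ be a vector of i.i.d. copies of $\xi$, and let $e$ be a unit vector. If a Borel set $\mathcal S$ meets every line parallel to $e$ in length at most $\delta$, then $\mathbb P(x\in\mathcal S)\le\delta\sqrt{\mathcal I}/2$.*

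*Proof.* Let $\varrho_*$ be the density of $x$. On almost every such line, $\varrho_*$ is bounded by half the integral of $|\partial_e\varrho_*|$ along the line. Hence
$$\mathbb P(x\in\mathcal S)\le\frac\delta2\int|\partial_e\varrho_*|=\frac\delta2\,\mathbb E\Big|\sum_ie_i\frac{\varrho'}{\varrho}(x_i)\Big|.$$
The variables $(\varrho'/\varrho)(x_i)$ are independent and centered, with variance $\mathcal I$. ∎

### 2.2 The first factor

We return to $B=AH$. For a vector $h$ of independent centered entries with bounded fourth moments, we repeatedly use
$$\operatorname{Var}(h^\top Qh)\le C\|Q\|_F^2. \tag{2}$$

**Lemma 8.** *(i) We have $\|B\|_F^2/\mathcal Z\to1$ in probability and $\sup_j|s_j(B)^2-s_j(A)^2|=o_{\mathbb P}(\mathcal Z)$. The largest squared row norm of $B$ is $o_{\mathbb P}(\mathcal Z)$.*

*(ii) The sequence $\log(\|X\theta\|^2/\mathcal Z)$ is tight. It tends to zero in probability if $s_1(A)^2=o_{\mathbb P}(\mathcal Z)$.*

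*Proof.* (i) Let $h_1,\dots,h_n$ be the columns of $H$. Given $A$, the matrix $BB^\top=\sum_lAh_lh_l^\top A^\top$ has mean $AA^\top$. Both $\mathbb E\|BB^\top-AA^\top\|_F^2$ and $\operatorname{Var}\|B\|_F^2$ are at most $n\mathbb E\|Ah_1\|^4\le C\mathcal Z^2/n$. This gives the first two claims, and reduces the third to the rows of $A$.

Write $P_i=X_{i,N-1}P_i'$, and define $\mathcal Z'$ from the $P_i'$ as $\mathcal Z$ is defined from the $P_i$. Given the $P_i'$, the squared row norms of $A$ are independent. Their means sum to $\mathcal Z'$, and their second moments sum to at most $C\mathcal Z'^2/n$. So $\mathcal Z/\mathcal Z'\to1$, and the largest of them is $o_{\mathbb P}(\mathcal Z)$.

(ii) The law of large numbers over the rows of $G$ gives $\|X\theta\|^2=(1+o_{\mathbb P}(1))\,n\|AH\theta\|^2$. Given $A$, the variable $n\|AH\theta\|^2$ has mean $\mathcal Z$ and, by (2), variance at most $Cs_1(A)^2\mathcal Z$. It remains to bound it from below.

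If $s_1(A)^2\le\delta\mathcal Z$, it is below $\mathcal Z/2$ with probability at most $C\delta$. Otherwise it is at least $\delta\mathcal Z(\sqrt n\,u^\top H\theta)^2$, where $u$ is a top right singular vector of $A$. By Lemma 7, this is below $\delta^2\mathcal Z$ with probability at most $C\sqrt\delta$. ∎

**Lemma 9.** *Let $k\to\infty$ with $k\le n$ and $k/n\to\tau$, and let $w>0$ be a deterministic sequence. Suppose that $d_A(yw)/k\to\psi(y)$ in probability for each $y>0$, where $\psi$ is deterministic and $\psi(0+)=0$. Then, whenever $\tau\psi(y)<1$,*
$$\frac1k\,d_B\Big(\frac{yw}{1-\tau\psi(y)}\Big)\to\psi(y)\quad\text{in probability.}$$

*Proof.* By passing to subsequences and conditioning, we may take $A$ deterministic. The function $\psi$ is nondecreasing and concave, so the convergence is locally uniform on $[0,\infty)$. Put $y'=y/(1-\tau\psi(y))$ and $v=y'w$.

Fix $L$, and set to zero the singular values of $A$ with $ws_j(A)^2>L$. There are at most $2d_A(w/L)$ of them. By interlacing, this changes $d_A$ and $d_B$ by at most $(2\psi(1/L)+o(1))k$. After truncation, $\Omega=vAA^\top$ satisfies $\|\Omega\|\le C$ and $\operatorname{Tr}\Omega\le Ck$, with constants that now depend on $L$ and $y$.

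Let $u_l=\sqrt v\,Ah_l$ and $R=(I+\sum_lu_lu_l^\top)^{-1}$. Define $R_l$ by omitting the $l$-th term, and put $x_l=u_l^\top R_lu_l$ and $\bar x=\mathbb Ex_l$. Then
$$d:=d_B(v)=\operatorname{Tr}(I-R)=\sum_lf(x_l).$$
Removing column $l$ changes $d$ by at most $\|u_l\|^2$, and $\mathbb E\|u_l\|^4\le Ck^2/n^2$. The Efron–Stein inequality gives $\operatorname{Var}d\le Ck$.

Changing one column changes $\operatorname{Tr}\Omega R_l$ by $O(1)$. Efron–Stein and (2) therefore give $\operatorname{Var}x_l\le C/n$. Hence
$$(1+\bar x)^{-1}=1-\mathbb Ed/n+O(n^{-1/2}).$$
With $\bar R=(I+\Omega/(1+\bar x))^{-1}$, the resolvent identity reads
$$\operatorname{Tr}(R-\bar R)=\frac{\operatorname{Tr}\Omega\bar RR}{1+\bar x}-\sum_l\frac{u_l^\top\bar RR_lu_l}{1+x_l}.$$
Replacing each $x_l$ by $\bar x$ costs $O(k/\sqrt n)$ in expectation. Also $\mathbb E\,u_l^\top\bar RR_lu_l=n^{-1}\mathbb E\operatorname{Tr}\Omega\bar RR+O(1/n)$. The two terms thus cancel, and
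$$\mathbb Ed=d_A\big(v(1-\mathbb Ed/n)\big)+O(\sqrt k).$$

Every limit point $\delta$ of $\mathbb Ed/k$ therefore satisfies $|\delta-\psi(y'(1-\tau\delta))|\le2\psi(1/L)$. The function inside the modulus has slope at least one in $\delta$, and it vanishes at $\delta=\psi(y)$. Let $L\to\infty$. ∎

**Corollary 10.** *Under the hypotheses of Lemma 9, the eigenvalues of $X$ satisfy the following.*

*(i) If $\tau\psi(y)<1$, $t>\psi(y)$ and $\epsilon\in(0,1)$, then with probability tending to one,*
$$\mathcal N\Big(e^\epsilon\,\frac kw\,\frac{t(1-\tau\psi(y))}{y}\Big)\le(1+\epsilon)tk .$$

*(ii) If $\psi(y)=cy^\alpha$ with $c>0$ and $\alpha\in(0,1]$, then for $t>0$ with $\tau t<1$,*
$$|\lambda_{\lceil tk\rceil}|^2=(1+o_{\mathbb P}(1))\,\frac kw\,c^{1/\alpha}(1-\tau t)\,t^{1-1/\alpha}.$$

*Proof.* Condition on $B$, and apply Proposition 5 with $v=yw/(1-\tau\psi(y))$. For (i), take $x=tk$. For (ii), take $x=(1\pm\epsilon)\psi(y)k$, choosing $y$ so that $\psi(y)$ is slightly below, and then slightly above, $t$. ∎

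## 3 Weights of the random energy model

Write $P=P_1$ and $W=W_1$, so that $\mathbb EW=1$. The distance of $P$ from rank one is measured by
$$\iota=1-s_1(P)^2/\|P\|_F^2 .$$

**Proposition 11.** *Suppose that $\gamma\to\infty$.*

*(i) We have $\mathbb E[W\iota]\le Ce^{-\gamma}$.*

*(ii) Under the size-biased law $\mathbb E^*[\,\cdot\,]=\mathbb E[W\,\cdot\,]$, the variable $(\log W-\gamma)/\sqrt{2\gamma}$ converges in law to a standard Gaussian.*

*(iii) Let $k\ge1$ be a sequence with $\alpha_k\to\alpha\in(0,1]$, and put*
$$b_k=e^{(2\alpha_k-1)\gamma}\big(2^{\alpha_k+1}\Gamma(\alpha_k+\tfrac12)\sqrt\gamma\big)^{-1/\alpha_k}.$$
*If $h$ is piecewise continuous and $|h(x)|\le C\min(x^{\alpha-c},x^{\alpha+c})$ for some $c>0$, then*
$$\frac mk\,\mathbb E\,h(W/b_k)\to\int_0^\infty h(x)\,x^{-\alpha-1}dx .$$

We first compute the moments of lengths and areas. Set $c_1(s)=s^2-s$ and $c_2(s)=2s^2-3s$.

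**Lemma 12.** *Let $d\in\{1,2\}$, and let $\Theta$ be an $n\times d$ matrix with orthonormal columns. Uniformly in $\Theta$, and in $s$ in compact subsets of $\{\operatorname{Re}s>0\}$, we have, with $a=\operatorname{Re}s$,*
$$\mathbb E\det(\Theta^\top P^\top P\Theta)^s=e^{\gamma c_d(s)}+O\big(n^{-1/3}e^{\gamma c_d(a)}\big).$$

*Proof.* Let $\ell\le1$ be the largest squared row norm of $\Theta$. For a single factor,
$$\Theta^\top X_{12}^\top X_{12}\Theta=I+\Delta,\qquad \Delta=\frac1n\sum_{b\le n}(y_by_b^\top-I).$$
The vectors $y_b\in\mathbb R^d$ are i.i.d., isotropic and uniformly sub-Gaussian, and their fourth cumulants are $O(\ell)$. Hence
$$\mathbb E(\operatorname{Tr}\Delta)^2=\frac{2d+O(\ell)}n,\qquad \mathbb E\operatorname{Tr}\Delta^2=\frac{d(d+1)+O(\ell)}n .$$
Third moments of the entries of $\Delta$ are $O(n^{-2})$, and so is $\mathbb E\|\Delta\|^4$. The event $\|\Delta\|>1/2$ has probability $O(e^{-cn})$, so it is negligible by Cauchy–Schwarz. Taylor expansion gives
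$$\mathbb E\det(I+\Delta)^s=1+c_d(s)/n+O(\ell/n+n^{-2}). \tag{3}$$

The image of $\Theta$ has the orthonormal basis $X_{12}\Theta(I+\Delta)^{-1/2}$. On $\|\Delta\|\le1/2$, its largest squared row norm $\ell'$ is at most $2\max_b\|y_b\|^2/n$. Thus
$$\mathbb E[\det(I+\Delta)^a\,\ell']\le C\log n/n. \tag{4}$$

Let $M_t(s)$ be the required moment for a product of $t$ factors. Volumes are multiplicative, so (3) gives $M_{t+1}(a)=(1+O(1/n))M_t(a)$ and $M_1(s)=1+O(1/n)$. For $t\ge1$, combining (3) and (4) gives
$$M_{t+1}(s)=e^{c_d(s)/n}M_t(s)+O\big(n^{-2}\log n\,M_t(a)\big).$$
By (A2), $Nn^{-2}\log n=O(n^{-1/3})$. Taking $s=a$ first yields $M_t(a)\le Ce^{c_d(a)t/n}$. Since $\operatorname{Re}c_d(s)\le c_d(a)$, summing the errors up to $t=N-2$ proves the claim. ∎

*Proof of Proposition 11.* Let $\theta,\theta'$ be independent $\mathcal N(0,I/n)$ vectors, and put $\omega_j=s_j(P)^2/\|P\|_F^2$. In the singular basis of $P$, with standard Gaussians $g_j,g_j'$,
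$$\|P\theta\|^2=W\sum_j\omega_jg_j^2,\qquad \|P\theta\wedge P\theta'\|^2=W^2\sum_{i<j}\omega_i\omega_j(g_ig_j'-g_jg_i')^2 .$$
Given $P$, the last sum has mean $1-\sum_j\omega_j^2\ge\iota$. By Minkowski's inequality, its second moment is at most a constant times its squared mean. The Paley–Zygmund inequality and Lemma 12 now give, locally uniformly in $a\in(0,2)$,
$$\mathbb E[W^a\iota^{a/2}]\le C\,\mathbb E\|P\theta\wedge P\theta'\|^a\le Ce^{\gamma c_2(a/2)}=Ce^{\gamma c_1(a)-\gamma(a^2+a)/2}. \tag{5}$$
Taking $a=1$ proves (i).

Let
$$\mu(s)=\mathbb E|g_1|^{2s}=2^s\Gamma(s+\tfrac12)/\sqrt\pi,$$
which has no zeros. For bounded $s$ with real part $a\in(0,2)$, we have $|x^s-x'^s|\le C|x-x'|^{a/2}(x+x')^{a/2}$ for $x,x'>0$. Hence, given $P$, the mean of $(\sum_j\omega_jg_j^2)^s$ is $\mu(s)+O(\iota^{a/2})$. Also $\mathbb E\|\theta\|^{2s}=1+O(1/n)$. Lemma 12 and (5) give
$$\mu(s)\,\mathbb EW^s=e^{\gamma c_1(s)}+O\big((n^{-1/3}+e^{-a\gamma/2})\,e^{\gamma c_1(a)}\big).$$

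Let $\nu$ be the distribution of $\log W-(2a-1)\gamma$ under the measure $e^{-\gamma c_1(a)}W^a\,d\mathbb P$. Since $\gamma\le\sqrt n$, the preceding estimate shows that, locally uniformly in $t$ and $a$,
$$\int e^{itx}\,d\nu(x)=\frac{e^{-\gamma t^2}}{\mu(a+it)}+o(\gamma^{-1/2}). \tag{6}$$
Taking $a=1$ proves (ii).

For (iii), take $a=\alpha_k$ and $y=-a^{-1}\log(\mu(a)\sqrt{4\pi\gamma})=O(\log\gamma)$. Then $\log b_k=(2a-1)\gamma+y$. Let $\nu'$ be $\mu(a)\sqrt{4\pi\gamma}\,\nu$, shifted by $-y$. Since $k/m=e^{-a^2\gamma}$,
$$\frac mk\,\mathbb E\,h(W/b_k)=\int e^{-ax}h(e^x)\,d\nu'(x).$$

We use the standard Fourier argument for local limit theorems [5, Chapter 10]. If $g$ is continuous and integrable with compactly supported Fourier transform, then (6) and Fourier inversion give $\int g\,d\nu'\to\int g$. They also bound the integrals of all translates of $g$ uniformly.

Fix a strictly positive such $g$. Lévy's continuity theorem, applied to $g\,d\nu'$, shows that $\nu'$ converges vaguely to Lebesgue measure. The bound on translates shows that $\nu'$ gives uniformly bounded mass to unit intervals. The integrand $e^{-ax}h(e^x)$ is eventually bounded by $Ce^{-c|x|/2}$, so (iii) follows. ∎

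**Corollary 13.** *Let $\gamma\to\infty$ and $k\to\infty$, and fix $y>0$. Then*
$$d_A(yk)/k=y\Phi_k+o_{\mathbb P}(1).$$
*If $\alpha_k\to\alpha\in(0,1)$, then also $d_A(yk/r_k^2)/k\to y^\alpha$ in probability.*

*Proof.* The squared singular values in the $i$-th block of $A$ sum to $W_i/m$. Since $f$ is increasing and subadditive, with $f(x)\le x$,
$$0\le d_A(v)-\sum_if(vW_i/m)\le\frac vm\sum_iW_i\iota_i .$$
The right side has mean at most $Cve^{-\gamma}$, which is $o(k)$ for both choices of $v$. The sum $\sum_if(vW_i/m)$ has independent terms in $[0,1]$, so its variance is at most its mean. It suffices to compute that mean.

For $v=yk$, the mean divided by $k$ is $y\,\mathbb E^*[(1+ykW/m)^{-1}]$. This is $y\Phi_k+o(1)$ by Proposition 11(ii).

For $v=yk/r_k^2$, apply Proposition 11(iii) together with
$$r_k^2=\frac km\,b_k\Big(\frac{\pi}{\sin\pi\alpha_k}\Big)^{1/\alpha_k},\qquad \int_0^\infty f(x)x^{-\alpha-1}dx=\frac\pi{\sin\pi\alpha}.\qquad ∎$$

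## 4 Proof of Propositions 4 and 5: Counting eigenvalues

We use the setting of Section 2.1, and may assume $K\le n$. Put
$$Y=I-zGB,\qquad \kappa=K/\sigma,\qquad \phi(u)=\sum_j\log(1+up_j)-u .$$
Then $\phi'(u)\le K/u-\sigma$, so the maximizer $u_*$ of $\phi$ is at most $\kappa$. The proof of Proposition 4 has three steps:

1. An exact second moment gives the upper bound.
2. A differential inequality gives the lower bound for a regularized determinant.
3. A least singular value bound removes the regularization.

### 4.1 Second moments

Distinct minors of $G$, including the empty minor $1$, are orthogonal in $L^2$. A minor of size $k$ has second moment $k!$. So *second moments of linear combinations of minors of $G$ do not depend on the law of $\xi$*. By the Cauchy–Binet formula, every minor of $Y$ is such a combination.

**Lemma 14.** *Let $\zeta$ be a standard complex Gaussian. For $\eta\ge0$ and $z\in\mathbb C$,*
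$$\mathbb E\det(Y^*Y+\eta^2B^\top B)=\mathbb E\prod_j\big(1+p_j|\eta+z\zeta|^2\big).$$

*Proof.* The determinant is the sum of the squared moduli of the maximal minors of $Y$ stacked on $\eta B$. We may therefore take $G$ Gaussian, and then rotate so that $B=\operatorname{diag}(\sqrt{p_j})$ is square.

A maximal minor uses a set $S$ of lower rows and omits a set $S'$ of upper rows, with $|S|=|S'|=l$. Expand it according to the set $J^c$ of diagonal positions at which the identity is used. Here $J\supset S\cup S'$. The terms are orthogonal, and a term with $|J|=k$ has second moment $\eta^{2l}|z|^{2(k-l)}(k-l)!\prod_{j\in J}p_j$. To finish, sum over $J,S,S'$ and use
$$\sum_l\binom kl^2(k-l)!\,\eta^{2l}|z|^{2(k-l)}=\mathbb E|\eta+z\zeta|^{2k}.\qquad ∎$$

For $|z|=1$, the expectation in Lemma 14 is at most $\int_0^\infty e^{\phi(u)+2\eta\sqrt u}du$. We have
$$\phi(u)\le\Lambda-\tfrac\sigma2(u-2\kappa)_+,\qquad 2\eta\sqrt u\le3\eta\sqrt\kappa+\tfrac\sigma4(u-2\kappa)_++4\eta^2/\sigma .$$
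Hence
$$\log\mathbb E\det(Y^*Y+\eta^2B^\top B)\le\Lambda+3\eta\sqrt\kappa+4\eta^2/\sigma+\log(6\kappa). \tag{7}$$
At $\eta=0$ this gives $\mathbb E(\log|\chi|^2-\Lambda)_+\le\log(1+6\kappa)$. Proposition 4 is thus reduced to the lower bound
$$\mathbb E\oint\log|\chi|^2\ge\Lambda-CK^{9/10}\sigma^{-2}. \tag{8}$$

### 4.2 A differential inequality

Fix $|z|=1$. For $t\in[0,1]$ and $\eta>0$, set
$$Y_t=I-z\sqrt t\,GB,\qquad R=(Y_t^*Y_t+\eta^2B^\top B)^{-1},$$
$$F(t,\eta)=\mathbb E\log\det R^{-1},\qquad q=\eta^2\operatorname{Tr}BRB^\top .$$
The inverse exists because $Y_t$ is the identity on $\ker B$. Note that $\partial_\eta F=2\mathbb Eq/\eta$.

**Lemma 15.** *There is $C_0\ge1$ such that, for $\eta\ge2C_0$ and $t\in(0,1]$,*
$$\partial_tF\ge\tfrac14(1-C_0/\eta)(\partial_\eta F)^2-1 .$$

*Proof.* Regard $\log\det R^{-1}$ as a function $h(x)$ of the $(i,a)$ entry $x$ of $\sqrt t\,G$. Define
$$\mu_i=(I-Y_tRY_t^*)_{ii},\qquad \nu_a=(BRB^\top)_{aa},\qquad \tau_{ia}=z(BRY_t^*)_{ai}.$$
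The determinant formula for a rank-two update gives
$$e^{h(x+s)-h(x)}=|1-s\tau_{ia}|^2+s^2\mu_i\nu_a\qquad(s\in\mathbb R).$$
In particular, $h''\ge2\mu_i\nu_a-2|\tau_{ia}|^2$.

Put $\omega(x)=|\tau_{ia}|^2+\mu_i\nu_a$. Cauchy–Schwarz gives $|\tau_{ia}|^2\le(1-\mu_i)\nu_a$, so $\omega\le\nu_a\le\eta^{-2}$. Unless $h$ is constant, there is a complex number $x_0$ such that
$$h(x)=\log|x-x_0|^2+\text{const},\qquad \omega(x)=|x-x_0|^{-2}.$$
For $\eta\ge1$ it follows that
$$|h'|\le2/\eta,\qquad |h'''|\le4\omega/\eta,\qquad \omega(x)\le(1+|x-x'|)^2\,\omega(x').$$
The first bound justifies differentiating $F$. The other two, with Taylor expansion at $0$, give the following identity, where the expectation is over this entry only:
$$t^{-1/2}\,\mathbb E[\xi h'(\sqrt t\,\xi)]=\mathbb Eh''(\sqrt t\,\xi)+O\big(\eta^{-1}\mathbb E\,\omega(\sqrt t\,\xi)\big).$$

Now sum over $(i,a)$, using
$$\sum_i\mu_i=q,\qquad \sum_a\nu_a=q/\eta^2,\qquad \sum_{i,a}|\tau_{ia}|^2\le q/\eta^2 .$$
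This yields
$$\partial_tF\ge(1-C/\eta)\,\mathbb Eq^2/\eta^2-(1+C/\eta)\,\mathbb Eq/\eta^2 .$$
Finally, use $2q\le q^2/\eta+\eta$ and $\mathbb Eq^2\ge(\mathbb Eq)^2$, and take $C_0=C+1$. ∎

Set $\eta_0=2C_0K^{1/4}$ and $\mathcal E=K^{3/4}/\sigma$. Along the path $\eta(t)=\eta_0+(1-t)\sqrt{u_*}$, completing the square in Lemma 15 gives
$$\frac d{dt}F(t,\eta(t))\ge-\frac{u_*}{1-C_0/\eta_0}-1 .$$
Since $F(0,\eta(0))\ge\Lambda+u_*$ and $u_*\le\kappa$, we obtain
$$F(1,\eta_0)\ge\Lambda-2\mathcal E. \tag{9}$$

By (7), $F(1,2\eta_0)\le\Lambda+C\mathcal E$. At $t=1$ we have $q=d_T(\eta^2)$, where $T=BY^{-1}$ exists almost surely. So $q$ is nondecreasing in $\eta$. Integrating $\partial_\eta F$ over $[\eta_0,2\eta_0]$ gives
$$\mathbb E\,d_T(\eta_0^2)\le C\mathcal E. \tag{10}$$

### 4.3 Removing the regularization

Split off the top $K$ singular values by writing $B=UDV^\top+\tilde B$. Here $U,V$ have $K$ orthonormal columns, $U^\top\tilde B=0$, $\tilde BV=0$ and $\|\tilde B\|_F^2\le1-\sigma$. Define $\tilde Y,\tilde\chi,\tilde T$ from $\tilde B$, and put $S=U^\top TV$.

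The resolvent identity gives $T=\tilde T+(U+z\tilde TGU)U^\top T$. Also $U^\top T\tilde Y=(D+zU^\top TGUD)V^\top$ and $\tilde YV=V$, so $U^\top T=SV^\top\tilde Y^{-1}$. Therefore
$$T=\tilde T+(U+z\tilde TGU)\,S\,(V^\top+zV^\top G\tilde T). \tag{11}$$

Lemma 14 and $1+x\le e^x$ give, for $|z|=1$,
$$\mathbb E\big[|\tilde\chi|^2\det(I+\eta^2\tilde T^*\tilde T)\big]\le\mathbb Ee^{(1-\sigma)|\eta+\zeta|^2}\le\sigma^{-1}e^{\eta^2/\sigma}. \tag{12}$$

**Lemma 16.** *We have $\big(\mathbb E\oint\log^2(1+\|T\|)\big)^{1/2}\le C\sigma^{-1}\log(2\kappa)$.*

*Proof.* We bound the ingredients of (11) in turn.

*The matrix $S$.* Let $U_a,V_b$ be columns of $U,V$. Replacing $G$ by $G+sV_bU_a^\top$ multiplies $\chi$ by $1-szS_{ab}$. On each line in this direction, $|S_{ab}|$ is thus either zero or the reciprocal distance to a fixed complex number. So the set $\{|S_{ab}|>x\}$ meets the line in length at most $2/x$. Lemma 7 and a union bound give
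$$\mathbb P(\|S\|>Kx)\le K^2\sqrt{\mathcal I}/x .$$

*The matrices involving $\tilde T$.* Taking $\eta^2=\sigma$ in (12) gives $\mathbb E\|\tilde\chi\tilde T\|_F^2\le e/\sigma^2$. We claim that
$$\mathbb E\|\tilde\chi\tilde TGU\|_F^2\le eK/\sigma^2,\qquad \mathbb E\|\tilde\chi V^\top G\tilde T\|_F^2\le eK/\sigma^2 .$$
If $\tilde b_a^\top$ is a row of $\tilde B$, then
$$z\tilde\chi(\tilde TGU)_{al}=\tilde\chi-\det\big(I-zG(\tilde B+U_l\tilde b_a^\top)\big),\qquad z\tilde\chi V^\top G\tilde T=V^\top\operatorname{adj}\tilde Y-\tilde\chi V^\top .$$
All these entries are linear combinations of minors of $G$, so we may take $G$ Gaussian. The pair $(\tilde\chi,\tilde T)$ is a function of $G\tilde B$, which is then independent of $GU$. Since $\tilde T=(I-z\tilde BG)^{-1}\tilde B$, the pair is also a function of $\tilde BG$, which is independent of $V^\top G$. The claim follows.

By (11), we now have $\|T\|\le\Xi\max(1,|\tilde\chi|^{-2})$, where $\mathbb E\log^2(1+\Xi)\le C\log^2(2\kappa)$.

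*Small values of $\tilde\chi$.* Let $r=1+\sigma/4$, and let $L$ be the average of $\log_+|\tilde\chi|$ over $|z|=r$. On this circle Lemma 14 gives $\mathbb E|\tilde\chi|^2\le4/\sigma$. Hence $\mathbb EL^2\le C\log^2(2/\sigma)$.

Let $g$ be the Green function of the disc of radius $r$, and let $a$ run over the zeros of $\tilde\chi$ in that disc. Since $\tilde\chi(0)=1$, Jensen's formula bounds both $\sum_ag(0,a)$ and the average of $\log_-|\tilde\chi|$ over $|z|=r$ by $L$. The Poisson–Jensen formula then gives
$$\log_-|\tilde\chi(z)|\le CL/\sigma+\sum_ag(z,a)\qquad(|z|=1).$$

The $L^2$ norm of $g(\cdot,a)$ on the unit circle is at most $Cg(0,a)/\sigma$. Indeed, if $|a|\le1+\sigma/8$, the norm is $O(1)$ and $g(0,a)\ge c\sigma$. Otherwise the bound is Harnack's inequality. Thus $(\oint\log_-^2|\tilde\chi|)^{1/2}\le CL/\sigma$, which completes the proof. ∎

*Proof of Proposition 4.* We have
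$$F(1,\eta_0)-\mathbb E\log|\chi|^2=\mathbb E\sum_j\log\big(1+\eta_0^2s_j(T)^2\big).$$
By (11), $s_{j+K}(T)\le s_j(\tilde T)$. Also $\oint\log|\tilde\chi|\ge0$. So by (12) and Jensen's inequality, the terms with $j>K$ contribute at most $\log(1/\sigma)+\eta_0^2/\sigma$ after averaging over $z$.

For $j\le K$, use $\log(1+x)\le f(x)(1+\log(1+x))$. These terms sum to at most
$$\min\{K,d_T(\eta_0^2)\}\,\big(1+\log(1+\eta_0^2\|T\|^2)\big).$$
By Cauchy–Schwarz, (10) and Lemma 16, their contribution is at most
$$C(K\mathcal E)^{1/2}\sigma^{-1}\log(2\kappa)\le CK^{9/10}\sigma^{-2}.$$
Together with (9), this proves (8). ∎

### 4.4 Proof of Proposition 5

For $s>0$, define
$$J(s)=\sum_i\log_+\frac{|\lambda_i(GB)|^2}{s},\qquad \Lambda(s)=\max_{u\ge0}\Big\{\sum_j\log(1+up_j)-us\Big\}.$$
By Jensen's formula, $J(s)=\oint\log|\chi(z/\sqrt s)|^2$. Let $u(s)$ be the maximizer, and put $k(s)=su(s)=d_B(u(s))$. Then
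$$-sJ'(s)=\mathcal N(s)\ \text{ a.e.},\qquad -s\Lambda'(s)=k(s).$$
The function $k$ is nonincreasing and at most $n$. Since $d_B(u)/u$ decreases in $u$, we have $k(s)\le x$ if and only if $d_B(x/s)\le x$. The same holds with both inequalities reversed.

We claim that if $k(s)\le x$, $x\ge1$, $\delta\in(0,1)$ and $s'\ge e^\delta s$, then
$$\mathbb E|J(s')-\Lambda(s')|\le Cx^{9/10}\delta^{-3}. \tag{13}$$
Take $u=x/s$ and $K=\lceil3x/\delta\rceil$. For $j>K$ we have $f(up_j)\le x/j\le\delta/3$, so $up_j\le\delta/2$. Hence
$$\sum_{j>K}p_j\le(1+\delta/2)\,d_B(u)/u\le(1+\delta/2)s\le(1-\delta/4)s'.$$
Proposition 4, applied to $B/\sqrt{s'}$, gives (13).

Now put $s=x/v$.

(i) Here $k(s)\le x$. We have $\frac\epsilon2\mathcal N(e^\epsilon s)\le J(e^{\epsilon/2}s)-J(e^\epsilon s)$, and the same difference of $\Lambda$ is at most $\epsilon x/2$. Apply (13) and Markov's inequality.

(ii) Here $k(s)\ge x$. The function $k$ may grow very quickly below $s$, so we first select a good scale. Let
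$$t_j=s\exp(-\epsilon(1-2^{-j})),\qquad k_j=k(t_j),\qquad j\ge0.$$
Since $k_j\le n$, there is a first $j$ with $k_{j+1}\le2^{40}k_j$. For this $j$ we have $k_j\ge2^{40j}x$. Put $\delta=\epsilon2^{-j-2}$, so that $t_j=e^{2\delta}t_{j+1}$. Then
$$\delta\,\mathcal N(e^{-\epsilon}s)\ge J(e^{-\delta}t_j)-J(t_j),\qquad \Lambda(e^{-\delta}t_j)-\Lambda(t_j)\ge\delta k_j .$$
Apply (13) with $t_{j+1}$ and $2^{40}k_j$ in place of $s$ and $x$. Markov's inequality gives
$$\mathbb P\big(\mathcal N(e^{-\epsilon}s)<(1-\epsilon)k_j\big)\le C_\epsilon2^{4j}k_j^{-1/10}\le C_\epsilon x^{-1/10}.\qquad ∎$$

## 5 Proof of Proposition 6: The edge of the spectrum

**Tightness.** By Lemma 14, $\mathbb E|\chi(z)|^2\le(1-|z|^2)^{-1}$ for $|z|<1$. So $\chi$ is tight as an analytic function on the unit disc. Since $\chi(0)=1$, the spectral radius is bounded above in probability.

If $p\to\bar p$ in $\ell^1$, use instead $\prod_j(1+p_jx)\le(1+x)^K\exp(x\sum_{j>K}p_j)$ with $K$ large. This bounds $\mathbb E|\chi(z)|^2$ on every disc, so $\chi$ is tight as an entire function. The same estimate applies to the determinants defining $D_{\bar p}$. They form a martingale in $K$ that is bounded in $L^2$ on every disc. Hence they converge almost surely and locally uniformly.

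**Replacement by Gaussians.** Up to sign, the $k$-th coefficient of $\chi$ is
$$c_k=\sum_{|S|=|S'|=k}\det G_{S,S'}\det B_{S',S},$$
which is multilinear in the entries of $G$. Let $b_a$ be the rows of $B$. By the Cauchy–Binet formula and Hadamard's inequality,
$$\mathbb E(\partial_{ia}c_k)^2\le(k-1)!\sum_{S'\ni a}\prod_{a'\in S'}\|b_{a'}\|^2\le\|b_a\|^2,\qquad \sum_{i,a}\mathbb E(\partial_{ia}c_k)^2=k\,\mathbb Ec_k^2\le k .$$

We use hypercontractivity as in the invariance principle of [18]. A multilinear polynomial of degree at most $k$, in independent centered unit-variance variables with bounded fourth moments, has $L^4$ norm at most $C_k$ times its $L^2$ norm.

Replace the entries of $G$ by Gaussians one at a time. For a function of $(c_1,\dots,c_k)$ with bounded third derivatives, the total error is at most
$$C_k\sum_{l\le k}\sum_{i,a}\big(\mathbb E(\partial_{ia}c_l)^2\big)^{3/2}\le C_k\max_a\|b_a\|\to0 .$$
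So, in computing limits of $\chi$, we may replace $GB$ by $(g_{ij}\sqrt{p_j})_{i,j\le n}$.

**Proof of (iii).** In the Gaussian model, $c_k=\sum_{|S|=k}\det g_{S,S}\prod_{j\in S}\sqrt{p_j}$. Its $L^2$ distance from the corresponding coefficient of $D_{\bar p}$ is at most $k\|\sqrt p-\sqrt{\bar p}\|_2\to0$. This proves convergence.

If $\bar p$ has finite support, then $D_{\bar p}$ is almost surely a nonconstant polynomial. Otherwise, for any $x\ge1$, choose $v$ with $\sum_jf(v\bar p_j)>x$. By Proposition 5(ii), $\chi$ eventually has at least $x/2$ zeros in $\{|z|^2\le2v/x\}$ with probability at least $1-Cx^{-1/10}$. This property passes to the limit by Hurwitz's theorem. Let $x\to\infty$.

**Lower bounds in (i) and (ii).** Pass to a subsequence on which $p_j\to\bar p_j$ for each $j$, and put $\delta=1-\sum_j\bar p_j$. If $\delta=0$, the convergence holds in $\ell^1$, and (iii) bounds $\rho(GB)$ below in probability.

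Suppose that $\delta>0$. Since $p_j\le1/j$, we have $d_B(v)\ge v(1+v/K)^{-1}\sum_{j>K}p_j$ for every $K$. Hence $\liminf d_B(v)\ge\delta v$ for every fixed $v$. Apply Proposition 5(ii) with $x=(1-\epsilon)\delta v$, and let $v\to\infty$. This gives $\rho(GB)^2\ge\delta-o_{\mathbb P}(1)$. In case (ii) we have $\delta=1$.

**Upper bound in (ii).** Let $t_k$ be the trace of the $k$-th power of $(g_{ij}\sqrt{p_j})$. Expand $\mathbb Et_k^2$ over pairs of closed walks of length $k$. Every directed edge must be used an even number of times, so every visited vertex is entered at least twice. A pattern with $r$ distinct vertices contributes at most $C_kp_1^{k-r}$.

When $r=k$, each vertex has a single incoming edge. Then either both walks traverse the same $k$-cycle, which gives $k$ patterns, or they traverse two disjoint cycles twice each, which gives at most one pattern. Thus
$$\mathbb Et_k^2\le k+1+C_kp_1 .$$

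Any subsequential limit of $\chi$ on the unit disc equals $\exp(-\sum_k\bar t_kz^k/k)$ near zero. By Fatou's lemma, $\mathbb E\bar t_k^2\le k+1$. So the series converges almost surely in the whole disc, and the limit has no zeros there. Hurwitz's theorem gives $\rho(GB)\le1+o_{\mathbb P}(1)$. ∎

## 6 Proofs for the main results

It suffices to argue along subsequences. We may thus assume that $\gamma$ is bounded or tends to infinity, and that bounded deterministic parameters converge. We apply Proposition 6 to $B/\|B\|_F$ conditionally on $B$, using Skorokhod's representation to make its hypotheses hold almost surely. Lemma 8(i) supplies the row condition.

Each factor multiplies the expected fourth power of the norm of a vector by at most $1+C/n$, by (3). Therefore
$$\mathbb EW^2\le(1+C/n)^N. \tag{14}$$

### 6.1 Proof of Theorem 1

The first assertion of (i) follows from Proposition 6(i) and Lemma 8. Next we show that
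$$\mathcal Z=\Phi_1+o_{\mathbb P}(1),\qquad \max_iW_i/m=o_{\mathbb P}(1). \tag{15}$$

For bounded $\gamma$, we have $\Phi_1\to1$, and (15) follows from (14). Suppose that $\gamma\to\infty$, and put $x=\log(W/m)$. By Proposition 11(ii), every fixed bounded interval has vanishing size-biased probability for $x$. Hence
$$m\,\mathbb P(W>\epsilon m)=\mathbb E^*[e^{-x};x>\log\epsilon]\to0,\qquad m^{-1}\mathbb E[W^2;W\le m]=\mathbb E^*[e^x;x\le0]\to0 .$$
Also $\mathbb E[W;W\le m]=\Phi_1+o(1)$. Truncation and Chebyshev's inequality prove (15).

Note that $s_1(A)^2\le\max_iW_i/m$. If $\Phi_1$ has a positive limit, then $s_1(A)^2=o_{\mathbb P}(\mathcal Z)$, and Proposition 6(ii) gives $\rho(X)^2/\mathcal Z\to1$. If $\Phi_1\to0$, then $\rho(X)^2=O_{\mathbb P}(\mathcal Z)=o_{\mathbb P}(1)$. This proves (i).

For (ii), it suffices to show that $\max_iW_i=o_{\mathbb P}(\sum_iW_i)$, by Proposition 6(ii) and Lemma 8. Only the case $\Phi_1\to0$ remains. Then $\gamma>\log m$ eventually, so the hypothesis on $\beta$ forces $\alpha_1\to1$. By Proposition 11(iii), the points $W_i/b_1$ converge on $(0,\infty]$ to a Poisson process of intensity $x^{-2}dx$. This process has a finite maximum and an infinite sum, which proves the claim.

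For (iii), we have $\gamma\to\infty$ and $\alpha_1\to\alpha$. The points $W_i/b_1$ now converge to a Poisson process of intensity $x^{-\alpha-1}dx$. Proposition 11(iii) also gives
$$m\,\mathbb E[W/b_1;\,W\le\epsilon b_1]\to\epsilon^{1-\alpha}/(1-\alpha).$$
So the ranked points converge in law in $\ell^1$. In particular, $\log\mathcal Z=\log(b_1/m)+O_{\mathbb P}(1)$, which yields the expansion of $\log\rho(X)$.

By Proposition 11(i), the squared singular values of $A$ other than the largest in each block sum to $O_{\mathbb P}(e^{-\gamma})=o_{\mathbb P}(b_1/m)$. Hence $(s_j(A)^2/\mathcal Z)_j$ converges in law to $\mathrm{PD}(\alpha)$. By Lemma 8(i) and Scheffé's lemma, so does $(s_j(B)^2/\|B\|_F^2)_j$, in $\ell^1$. Proposition 6(iii) and Hurwitz's theorem give the stated limits.

Finally, write $D_{\bar p}=D_0-zg_{11}\sqrt{\bar p_1}D_1$, where $D_0,D_1$ do not involve $g_{11}$ and equal one at the origin. As $g_{11}\to\infty$, a zero tends to the origin. So the limit of $\rho(X)/\sqrt{\mathcal Z}$ has unbounded support. ∎

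In case (iii), testing $X=GB$ on the top right singular vector of $B$ gives $s_1(X)^2\ge(1+o_{\mathbb P}(1))\,n\,s_1(B)^2$. The right side is of order $n\mathcal Z$, as stated in the introduction.

### 6.2 Proof of Theorem 2

Assume that $k/n\to\tau<1$ and $\Phi_k\to c$. By Corollary 13, Lemma 9 applies with $w=k$ and $\psi(y)=cy$.

If $c>0$, Corollary 10(ii) with $t=1$ gives $|\lambda_k|^2\to(1-\tau)c$. If $c=0$, Corollary 10(i) with $t=\epsilon=1/2$ gives $|\lambda_k|^2\le1/y$ with probability tending to one, for every fixed $y$. This proves (i).

For (ii), take $w=k/r_k^2$, $\psi(y)=y^\alpha$ and $t=1$. ∎

### 6.3 Proof of Theorem 3

**Angles.** Let $r>0$ be any deterministic scale. Let $\varphi\in C_c^\infty(\mathbb C)$, and let $\bar\varphi$ be its average over rotations. Then
$$\frac1n\sum_i(\varphi-\bar\varphi)(\lambda_i/r)=\frac1{4\pi n}\int\Delta(\varphi-\bar\varphi)(\lambda)\,\log|\det(\lambda-X/r)|^2\,d^2\lambda .$$
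The function $\Delta(\varphi-\bar\varphi)$ has mean zero on every circle about the origin. We may therefore subtract $2n\log|\lambda|+\Lambda(r^2|\lambda|^2)$ from the logarithm. Proposition 4, with $K=n$ and $\sigma=1$, bounds the expected modulus of the result by $C_\varphi n^{-1/10}$. It remains to find the limits of $|\lambda_{\lceil tn\rceil}|/r$ for $t\in(0,1)$.

**The case $\gamma\to\infty$.** Theorem 2(i) gives $|\lambda_{\lceil tn\rceil}|^2=(1-t)\Phi_n+o_{\mathbb P}(1)$. This proves (ii). It also proves (i) in this case, because $\log\gamma=o(\sqrt\gamma)$ makes (1) equivalent to $\Phi_n\to1$. Part (iii) follows from Corollaries 13 and 10(ii), with $k=n$ and $w=n/r_n^2$.

**The case of bounded $\gamma$.** Here (1) says that $m/N\to\infty$. Put
$$\psi_n(y)=\frac1n\mathbb E\,d_A(yn)=\frac mn\,\mathbb E\sum_jf\big(y\,s_j(P)^2/m\big)\le y .$$
Along a subsequence, these concave functions converge to some $\psi$ with $\psi(0+)=0$. By (14), the variance of $d_A(yn)/n$ is at most $y^2\mathbb EW^2/m\to0$. So Lemma 9 applies with $k=w=n$.

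Let $e_l$ denote the $l$-th elementary symmetric function of the eigenvalues. Orthogonality of minors, applied to each factor of $P$, gives
$$\mathbb E\,e_l(P^\top P)=\frac{n^l}{l!}\prod_{j<l}\Big(1-\frac jn\Big)^{N-1}. \tag{16}$$
By (14) and (16),
$$n^{-2}\,\mathbb E\operatorname{Tr}(P^\top P)^2=\mathbb EW^2-(1-1/n)^{N-1}\le C\gamma .$$
Since $x-f(x)\le x^2$, it follows that $y-\psi_n(y)\le Cy^2N/m$. If $m/N\to\infty$, then $\psi(y)=y$, and Corollary 10(ii) gives the circular law.

Suppose instead that $m/N$ is bounded. Put $\gamma'=(N-1)/n$ and $h=\lceil1/\gamma'\rceil$. For all integers $l$, we have $l(l-1)/2\ge hl-h(h+1)/2$. By Jensen's inequality and (16),
$$\psi_n(y)\le\frac mn\log\mathbb E\det\Big(I+\frac ymP^\top P\Big)\le\frac mn\log\sum_{l\ge0}\frac{(yn/m)^l}{l!}e^{-\gamma'l(l-1)/2}\le\frac ye+\frac{Cm}N .$$
So $\psi(y)<y$ for large $y$. The ratio $(y-\psi_n(y))/y^2$ is nonincreasing in $y$, and hence $t_0:=\psi(1/2)<1/2$.

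Apply Corollary 10(i) with $y=1/2$, letting $t\downarrow t_0$ and $\epsilon\downarrow0$. Any limiting eigenvalue distribution then gives mass at most $t_0$ to $\{|z|^2>2t_0(1-t_0)\}$. The circular law gives this set mass
$$1-2t_0(1-t_0)=t_0+(1-t_0)(1-2t_0)>t_0 .$$
So the circular law fails. ∎
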